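# Why Purify Interaction Effects? Uniqueness Theorems for Explanations That Are True to Both the Model and the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can be split into main effects and interactions in many ways, and with dependent features the common splits disagree. Lengerich et al. proposed to *purify* the effects, using the functional ANOVA weighted by the data distribution. We prove that five requirements force this choice. Purification is the only rule that is linear, gives no effect to unused features, depends only on predictions at the data, is preserved when datasets are pooled, and is unaffected by units of measurement. None of these requirements mentions means, variances or orthogonality. The theorem covers every interaction order, and every finite dataset on which the first three requirements can hold at all.

We also show that, after a lossless refinement of the features, pure interactions are combinations of XORs of fair coins. This gives a uniqueness theorem for feature attribution that assumes no value function. The attribution it selects is neither marginal nor conditional SHAP: it shares each purified effect equally among its features.

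## 1 Motivation

Before reading a model of the form

$$F(x)=f_0+f_1(x_1)+f_2(x_2)+f_{12}(x_1,x_2),$$

an analyst must decide which part of the prediction belongs to which term. Lengerich et al. [1] require every slice of every table to have weighted mean zero. They argue that this representation should be preferred to others, and that the right weight is the data distribution. Their experiments show that both decisions can substantially change the reported effects.

Identifiability cannot justify either decision, because rival conventions are identifiable too. Two examples suggest better criteria.

### 1.1 Boolean Variables with an Empty Cell

Suppose the data consist of the rows $(0,0)$, $(1,0)$ and $(1,1)$. Let $F_t$ equal $x_2$ on these rows, and let $F_t(0,1)=t$. Thus $F_0$ is AND, while $F_1=x_2$ never reads the first feature. Consider the reported main effect $f_1(1)-f_1(0)$.

The *marginal* convention, which underlies partial dependence plots, reports $(1-t)/3$. Any answer can be produced by editing a prediction that is never made. The *conditional* convention reports $1/2$, even for the model that ignores $x_1$. The choice between these two failures is known as being "true to the model or true to the data" [2]. Purification with the empirical weights reports $0$ for every $t$, and avoids both.

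### 1.2 Pooling Two Datasets

Many other rules avoid both failures. One is purification with equal weights on the occupied cells, but it has a different defect. Let a single feature take values $a,b,c$, with predictions $1,-1,-1$. One hospital observes $a,b$ and another observes $a,c$. Both report the intercept $0$, and their main effects agree. When they combine their data, the intercept becomes $-1/3$ and every effect changes.

We show that, among linear rules that do not depend on units, only one avoids all three defects.

### 1.3 Contributions

- We characterize the functional ANOVA for dependent features by five independent axioms (Theorem 1). Both hierarchical orthogonality and the choice of weight follow from them.
- We represent pure interactions as averages of XORs (Theorem 2). We use this to classify the linear attribution methods that are true to the model, true to the data, and invariant under lossless binning (Theorem 3).
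- We show that the attribution result does not depend on empty cells. Every other symmetric method satisfying the remaining axioms is arbitrarily sensitive to small changes in the predictor, on fully occupied grids where purification is stable (Theorem 4).

## 2 Related Work

Stone [3] and Hooker [4] extended Hoeffding's decomposition [5] to dependent features by imposing hierarchical orthogonality. Later work studies its existence [6, 7], its computation for trees [1, 8], and explicit bases for its components [9, 10]. The uniqueness results in this literature take the orthogonality constraint as given. Our question is why that constraint should be imposed. The inverse-count contrasts in our proof are the basis functions of Ferrere et al. [9], who also define the attribution that Theorem 3 selects.

Shapley's axioms [11] determine an attribution once a value function has been chosen, and SHAP [12] admits several choices. These correspond to different functional decompositions [13, 14, 15]. Marginal methods can be manipulated away from the data [16, 17], and conditional methods credit unused features [18]. Sundararajan and Najmi [18] characterize Baseline Shapley, which evaluates the model away from the data. Our linearity, dummy and unit axioms are analogues of theirs.

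The closest work in aim is by Yeh et al. [19], who axiomatize a value function that respects both model and data. It explains the product of prediction and density, and its dummy axiom applies only when both factors ignore a feature. We explain the prediction itself and require that any feature the model ignores receives nothing.

Our pooling axiom is adapted from the consistency axiom of voting theory [20, 21], which also appears in inductive inference [22]. Brandl et al. [23] combine it with the cloning of alternatives, and our proof likewise clones feature values. Csiszár [24] characterizes least squares for linear inverse problems by different axioms. Our binning axiom is modeled on Čencov's invariance under sufficient statistics [25]. The XOR construction uses the parity boxes of Popescu and Rohrlich [26], which are a form of additive secret sharing.

## 3 Functional ANOVA

### 3.1 fANOVA on a Dataset

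Fix a nonempty family $\mathcal U$ of subsets of $[d]=\{1,\dots,d\}$ that is closed under taking subsets. The sets of size at most two give pairwise models, and the family of all sets gives arbitrary models.

An *additive model* is a family $f=(f_u)_{u\in\mathcal U}$ of *tables* $f_u:\mathbb R^u\to\mathbb R$. It represents the *predictor* $F(x)=\sum_u f_u(x_u)$. A *dataset* is a nonzero, finitely supported count function $w:\mathbb R^d\to\{0,1,2,\dots\}$. The points of its support are its *rows*. For a tree ensemble, the feature values may be bin labels.

Let $X$ be a row drawn with probability proportional to $w$, and write $\|F\|^2=\mathbb E F(X)^2$. Let $V_u$ be the space of functions on the rows that depend only on $x_u$. Put

$$V_{<u}=\sum_{i\in u}V_{u\setminus i},\qquad H_u=V_u\cap V_{<u}^{\perp}.$$

An additive model is *pure for $w$* if each $f_u$, restricted to the rows, lies in $H_u$. Equivalently,

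$$\sum_{x:\;x_{u\setminus i}=y}w(x)\,f_u(x_u)=0\qquad\text{for all }u\in\mathcal U,\ i\in u,\ y.\tag{1}$$

These are the slice conditions of [1]. They are linear in $f$ and also linear in $w$.

Every predictor has a pure representation. To obtain it, visit the tables in decreasing order of $|u|$, and move the projection of $f_u$ on $V_{<u}$ into lower tables. If $F$ ignores feature $i$, we may start with all tables involving $i$ equal to zero, and they remain zero.

### 3.2 Identifiable Datasets

Call $w$ *identifiable* if the sum $V=\sum_{u\in\mathcal U}H_u=\sum_{u\in\mathcal U}V_u$ is direct in the spaces $H_u$. For two features, this says that the bipartite graph of occupied cells is connected. The condition can also be stated without reference to purity.

**Lemma 1.** *A dataset is identifiable if and only if there are linear maps $P_u:V\to V_u$, for $u\in\mathcal U$, such that*

$$\sum_uP_u=I,\qquad P_uV_v=0\ \text{ whenever } v\in\mathcal U,\ u\not\subseteq v.\tag{2}$$

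*In particular, identifiability depends only on the support. It holds if the support is **anchored**, meaning that for some point $a$, replacing any coordinate $x_i$ of any row by $a_i$ gives a row.*

## 4 Decomposition Rules

Two additive models *agree on $w$* if $f_u(x_u)=g_u(x_u)$ for every $u$ and every row $x$.

**Definition 1.** A *rule* specifies, for each identifiable dataset $w$, a set of additive models *accepted* by $w$. Every predictor must have an accepted representation, and any two accepted representations of the same predictor must agree on $w$. Their values at the rows are the reported *effects*.

We consider five axioms.

- **(L) Linearity.** The models accepted by $w$ form a vector space.
- **(M) True to the model.** If a predictor ignores feature $i$, then all its effects involving $i$ are zero.
- **(D) True to the data.** Two accepted models that make the same predictions at every row agree on $w$. A model that agrees on $w$ with an accepted model is accepted.
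- **(P) Pooling.** A model accepted by each of $w_1,\dots,w_r$ is accepted by $w_1+\dots+w_r$, provided this sum is identifiable.
- **(U) Units.** Let $T(x)=(a_ix_i+b_i)_{i\le d}$ with all $a_i\ne0$. Then $f$ is accepted by $w$ if and only if $f\circ T$ is accepted by $w\circ T$.

Axiom (L) says that explaining an ensemble is the same as combining the explanations of its members. Axiom (P) applies only when all the datasets already accept the same tables.

On any dataset, effects satisfying (L), (M) and (D) define maps as in (2). By Lemma 1, the identifiable datasets are therefore the largest domain on which these three axioms can hold.

### 4.1 Uniqueness

**Theorem 1.** *For every $d$ and $\mathcal U$, exactly one rule satisfies (L), (M), (D), (P) and (U). Under this rule, $w$ accepts $f$ if and only if $f$ is pure for $w$.*

The theorem assumes no continuity, no symmetry between features, and no invariance under permuting bins. It therefore also covers rules that try to use the order or spacing of feature values.

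The proof is in Section A.2. Symmetry settles the case of XOR on a balanced two-level design. The main step changes the weight of one cell by cloning feature values, deleting some of the cloned cells, and pooling. Further pooling arguments then reach all datasets.

Under a continuity assumption, the result extends to the classical setting of [3, 4].

**Corollary 1.1.** *Extend a rule satisfying the five axioms to square-integrable tables and to densities $p$ on $[0,1)^d$ that are bounded above and away from zero. Suppose that (P) holds for averages of a continuum of datasets. Suppose also that the effects are $L^2$-continuous in $(F,p)$ while $p$ stays within fixed positive bounds. Then the effects are the generalized fANOVA components of $F$ under $p$.*

### 4.2 No Axiom Can Be Dropped

Let $d\ge2$ and let $\mathcal U$ contain all subsets. Each rule below satisfies four of the axioms and differs from purification (Section A.3).

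| Axiom dropped | Accept $f$, representing $F$, when |
|---|---|
| (L) | the cubed tables $f_u^3$ are pure for $w$ |
| (M) | $\sum_{u\subseteq v}f_u=\mathbb E[F\mid X_v]$ at the rows, for all $v$ (conditional) |
| (D) | $\sum_{u\subseteq v}f_u(x_u)=\mathbb E F(x_v,X_{-v})$ for all $x$ and $v$ (marginal) |
| (P) | $f$ is pure for equal weights on the occupied cells |
| (U) | $f$ is pure for the weights $e^{x_1}w(x)$ |

## 5 Feature Attributions

**Definition 2.** An *attribution method* assigns to each predictor $F$ and identifiable dataset $w$ a constant $\phi_0$ and functions $\phi_1,\dots,\phi_d$ on the rows, with $\phi_0+\sum_{i=1}^d\phi_i=F$ at every row. It is *symmetric* if exchanging two features exchanges their attributions whenever the exchange preserves $F$ and $w$.

Each $\phi_i$ may depend on the entire row. We do not assume that it comes from a cooperative game or a decomposition.

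### 5.1 Pure Interactions Are Averages of XORs

A *binning* is a map $\pi(x)=(\pi_1(x_1),\dots,\pi_d(x_d))$. Let $\tilde X$ be a random row of $\tilde w$, and suppose $X=\pi(\tilde X)$ is distributed as a random row of $w$. We call $\pi$ a *lossless* binning of $\tilde w$ onto $w$ if

$$X\ \text{ and }\ \tilde X_v\ \text{ are conditionally independent given }X_v,\qquad\text{for every }v\subseteq[d].$$

In words, the detail discarded from any set of features says nothing further about the bins of the others.

Lengerich et al. [1] observe that a purified interaction of two Boolean features is a weighted XOR. After a lossless refinement, unweighted XORs suffice, for any number of features and bins. Write $\chi(s)=s_1\cdots s_k$.

**Theorem 2.** *Let $w$ be a dataset on $k\ge1$ features that is identifiable for the family of all subsets. Let $h\in H_{[k]}$ be rational-valued with $|h|\le1/2$. There are an identifiable dataset $\tilde w$, a lossless binning $\pi$ of $\tilde w$ onto $w$, and lossless binnings $\pi^1,\dots,\pi^N$ of $\tilde w$ onto the uniform dataset on $\{\pm1\}^k$, such that*

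$$h\circ\pi=\frac1N\sum_{j=1}^N\chi\circ\pi^j\qquad\text{at every row of }\tilde w.\tag{3}$$

Such functions $h$ span $H_{[k]}$, because the equations (1) have integer coefficients.

### 5.2 Uniqueness

For attributions we use the following axioms.

- **(L′) Linearity.** The attributions are linear in $F$.
- **(M′) True to the model.** If $F$ ignores feature $i$, then $\phi_i=0$, and overwriting column $i$ of the data with zeros changes no attribution.
- **(D′) True to the data.** The attributions depend on $F$ only through its values at the rows.
- **(B) Binning.** If $\pi$ is a lossless binning of $\tilde w$ onto $w$, and the method is defined on both, then $\phi_i(F\circ\pi,\tilde w)=\phi_i(F,w)\circ\pi$.

Marginal SHAP satisfies all of these except (D′). Conditional SHAP satisfies all except (M′). In particular, both sides of the usual dilemma satisfy (L′) and (B).

**Theorem 3.** *An attribution method satisfies (L′), (M′), (D′) and (B) if and only if*

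$$\phi_0=f_\emptyset,\qquad \phi_i=\sum_{u\ni i}\lambda_{u,i}\,f_u,$$

*where $f$ is the pure representation of $F$ for $w$. Here the real constants $\lambda_{u,i}$ depend on neither $F$ nor $w$, and $\sum_{i\in u}\lambda_{u,i}=1$. Exactly one such method is symmetric, namely*

$$\phi_i^{\mathrm{pure}}=\sum_{u\ni i}\frac{f_u}{|u|}.$$

### 5.3 Stability without Empty Cells

Axiom (D′) is a condition about cells of probability zero. The next result concerns only *full-grid* datasets, whose support is a product set. Define the sensitivity

$$\|\phi_i\|_w=\sup\{\|\phi_i(F,w)\|:\ \|F\|\le1\}.$$

**Theorem 4.** *Let $\phi$ be a symmetric method, defined on full-grid datasets, that satisfies (L′), (M′) and (B). Suppose it differs from $\phi^{\mathrm{pure}}$ on even one input. Then there are a feature $i$, constants $\delta,C>0$, and full-grid datasets $w_1,w_2,\dots$ such that, for all $N$,*

$$\|\phi_i\|_{w_N}\ge\delta\sqrt N-1\qquad\text{and}\qquad\max_j\|\phi^{\mathrm{pure}}_j\|_{w_N}\le C.$$

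On these datasets, a vanishing change in the predictions can move $\phi_i$ arbitrarily far while hardly moving $\phi^{\mathrm{pure}}$. Manipulation of the kind demonstrated in [16] is therefore possible for every other method in this class.

## 6 Discussion

### 6.1 Choosing $w$

Lengerich et al. compare uniform, empirical and Laplace-smoothed weights. In the example of Section 1.1, the uniform and Laplace weights both give effects that depend on $t$, so they violate (D). More generally, Theorem 1 shows that any reweighting that changes the effects violates an axiom. Smoothing may still be a good way to *estimate* population effects. Corollary 1.1 identifies the quantity that such an estimator should target.

### 6.2 Purification Need Not Preserve Monotonicity

Uniqueness also means that any property purification lacks is incompatible with the axioms. Take $F=x_1x_2$ and the rows $(1,1),(3,1),(3,3),(2,3)$. Every function on these rows is additive, so

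$$f_1(3)-f_1(1)=2,\qquad f_1(3)-f_1(2)=3.$$

Hence $f_1(2)<f_1(1)$, although $F$ increases in $x_1$ throughout the range of the data. An analyst who needs increasing models to have increasing main effects must give up an axiom.

## 7 Conclusions and Future Work

The functional ANOVA weighted by the data distribution is determined by elementary requirements on an explanation, and so is the attribution built from it. On identifiable data, an explanation can be true to both the model and the data. The remaining axioms leave one way of doing so.

Two questions remain. Our proofs introduce new feature values, and we do not know how many are needed. We also do not know whether continuity can be removed from Corollary 1.1.

## A Analysis

### A.1 Proof of Lemma 1

If $w$ is identifiable, let $P_u$ extract the component in $H_u$. Since $V_v=\sum_{u\subseteq v}H_u$, these maps satisfy (2).

Conversely, assume (2). Suppose $\sum_ug_u=0$ with $g_u\in V_u$, and let $u$ be maximal with $g_u\ne0$. Applying $P_u$ gives $P_ug_u=0$. Hence

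$$g_u=\sum_{v\subsetneq u}P_vg_u\in V_{<u}.\tag{4}$$

If $g_u\in H_u$, this forces $g_u=0$. So the sum is direct, for any positive real weights on the same support.

For an anchored support, we use the anchored decomposition [27]. Let $R_i$ substitute $a_i$ for $x_i$. These commuting operators act on functions on the rows, and

$$P_u=\prod_{i\in u}(I-R_i)\prod_{i\notin u}R_i$$

maps into $V_u$ and kills $V_v$ unless $u\subseteq v$. The sum over all $u\subseteq[d]$ is $I$, and the terms with $u\notin\mathcal U$ vanish on $V$. ∎

### A.2 Proof of Theorem 1

Purification satisfies (L), (P) and (U) by (1). It satisfies (M) and (D) by identifiability and the construction in Section 3.1.

Now fix any rule satisfying the axioms. We say that a single table on $u$ is accepted if the model with that table, and all other tables zero, is accepted. We use three observations.

*Scaling.* By (P), a model accepted by $w$ is accepted by $mw$ for every positive integer $m$. The two datasets therefore report the same effects, and by (D) they accept the same models. So we may allow rational counts.

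*Padding.* Suppose a table is accepted by $w$ and vanishes at the rows of $w'$, where $w'$ and $w+w'$ are identifiable. Then $w'$ accepts it by (L) and (D), so $w+w'$ accepts it by (P).

*One inclusion suffices.* Suppose all models pure for $w$ are accepted, or all accepted models are pure. In either case, the pure and accepted representations of each predictor agree on $w$. By (D), the two classes of models coincide.

**Step 1: a balanced cube.** Fix a nonempty $u\in\mathcal U$ and let $k=|u|$. In Steps 1 and 2, all features outside $u$ are held constant and omitted from the notation.

Let $w$ be uniform on $\{\pm1\}^u$, and let $f$ be an accepted representation of $\chi=\prod_{i\in u}x_i$. Let $T_i$ reverse the sign of feature $i\in u$. By (U) and (L), $-f\circ T_i$ is another accepted representation of $\chi$. So on the rows, every $f_v$ is odd in each feature of $u$. It follows that $f_v$ vanishes unless $v\supseteq u$. By (M), it also vanishes if $v\supsetneq u$. Hence the table $\chi$ is accepted.

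**Step 2: a cube with arbitrary weights.** Call a positive rational weight $w$ on $\{\pm1\}^u$ *good* if it accepts the table $\chi/w$. We show that dividing one weight $w(c^*)$ by an integer $q\ge2$ preserves goodness. Up to scaling, every positive rational weight arises from the uniform one by such divisions, so all of them will be good.

Let $w$ be good, and let $w'$ be the weight after the division. Replace each feature value $c_i=\pm1$ by $q$ distinct real numbers, its *clones*, labeled $(c_i,z_i)$ with $z_i\in\mathbb Z_q$. For $\gamma\in\mathbb Z_q$, define

$$W_\gamma(c,z)=\begin{cases}0,&c=c^*\text{ and }\sum_iz_i\ne\gamma,\\ w(c),&\text{otherwise.}\end{cases}$$

For $s,s'\in\mathbb Z_q^u$ with $\sum_is_i=\gamma$, consider the cube

$$Q=\prod_{i\in u}\{(c_i^*,s_i),\,(-c_i^*,s_i')\}.$$

Any two distinct reals are an affine image of $\pm1$. Thus $W_\gamma$ restricted to $Q$ is $w$ in different units. It accepts the table $g_Q$ that equals $\chi(c)/w(c)$ on $Q$ and zero elsewhere.

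For each $i$, choose a clone $a_i$ of $-c_i^*$ that $Q$ does not use. Any grid point with some coordinate equal to $a_i$ has $c\ne c^*$ and lies outside $Q$. So $a$ anchors both the support of $W_\gamma$ and that support with $Q$ removed. By padding, $W_\gamma$ accepts $g_Q$.

Now sum over all these cubes. Take a row $(c,z)$ such that $c$ agrees with $c^*$ in $r$ coordinates. If $r<k$, the row lies in $q^{k-r-1}q^r=q^{k-1}$ cubes. If $r=k$, it lies in $q^k$ cubes. Therefore

$$\sum_Qg_Q(c,z)=q^{k-1}\frac{\chi(c)}{w'(c)}\qquad\text{at every row of }W_\gamma.$$

By (L) and (D), every $W_\gamma$ accepts the table $(c,z)\mapsto\chi(c)/w'(c)$. By (P), so does the full-grid dataset

$$W=\frac1q\sum_\gamma W_\gamma,\qquad W(c,z)=w'(c).$$

To return to the original cube, let $f$ be a representation of $\chi/w'$ accepted by $w'$. Lift it by giving every clone the table values of its original. For each fixed $z$, axioms (U) and (D) show that the lift is accepted by the copy of $w'$ on $\{(c,z):c\in\{\pm1\}^u\}$. These copies sum to $W$, so $W$ accepts the lift.

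We now have two models accepted by $W$ that make the same predictions at its rows. By (D), they agree on $W$. Thus $f$ agrees on $w'$ with the single table $\chi/w'$, and $w'$ is good.

**Step 3: nearly uniform grids.** Let $\Omega=\prod_i\Omega_i$ be a finite grid with all $|\Omega_i|\ge3$. Let $w=w_0+n\mathbf 1_\Omega$, where $w_0$ is zero or a fixed dataset supported in $\Omega$. We show that, for large $n$, the accepted models are exactly the pure ones.

Fix a nonempty $u\in\mathcal U$, and let $w_u$ denote the marginal counts. Let $C\subseteq\Omega_u$ be a product of two-point sets. Let $\chi_C$ alternate between $1$ and $-1$ on $C$ and vanish elsewhere. We claim that the restriction of $w$ to $C\times\Omega_{-u}$ accepts $h=\chi_C/w_u$. For $u=[d]$, this follows from Step 2 and (U), so assume $u\ne[d]$.

First take $y,y'\in\Omega_{-u}$ that differ in exactly one feature. Let $\omega$ be any dataset with support $C\times\{y,y'\}$ and marginal $w_u$ on $C$. Let $f$ be a representation of $h$ accepted by $\omega$. By (M) and (D), we may replace its tables that involve features outside $u$ by zero.

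The reflection exchanging $y$ and $y'$ then fixes $f$. So $f$ is accepted by the reflected dataset $\omega'$, and hence by $\omega+\omega'$. But $\omega+\omega'$ is the sum of two copies of $w_u|_C$, placed at $y$ and at $y'$. It accepts $h$ by Step 2, (U) and (P). By (D), $f$ agrees with the single table $h$ on these rows, so $\omega$ accepts $h$.

The pairs $\{y,y'\}$ are the edges $\mathcal E$ of a connected regular graph on $\Omega_{-u}$. Orient them arbitrarily. By regularity, the uniform distribution is the average of $(\delta_y+\delta_{y'})/2$ over the edges. By connectedness, the vectors $\delta_y-\delta_{y'}$ span all vectors with sum zero. For each $c\in C$, the distribution $w(c,\cdot)/w_u(c)$ is within $O(1/n)$ of uniform. Hence

$$\frac{w(c,\cdot)}{w_u(c)}=\frac1{|\mathcal E|}\sum_{e=(y,y')\in\mathcal E}\Big[\big(\tfrac12+\epsilon_{c,e}\big)\delta_y+\big(\tfrac12-\epsilon_{c,e}\big)\delta_{y'}\Big]$$

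with rational $\epsilon_{c,e}=O(1/n)$. For large $n$, this expresses the restriction of $w$ as an average of datasets $\omega$ of the kind just treated. The claim follows from (P).

The remaining rows form $(\Omega_u\setminus C)\times\Omega_{-u}$. This set is anchored: for each $i\in u$, choose $a_i$ outside the corresponding side of $C$. By padding, $w$ accepts $h$.

The tables on $\Omega_u$ with zero unweighted slice sums form a tensor product of sum-zero spaces, so they are spanned by the $\chi_C$. By (1), the tables $\chi_C/w_u$ therefore span $H_u$. There are finitely many pairs $(u,C)$, so one large $n$ works for all. Intercepts are accepted by (M). By (L), every pure model is accepted, and one inclusion suffices.

**Step 4: all identifiable datasets.** Let $w$ accept $f$. Choose a grid $\Omega$ as in Step 3 that contains the rows and has, in each feature, a value $*_i$ that no row uses.

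Redefine the table entries involving any $*_i$ so that every $f_u$ has zero unweighted slice sums on $\Omega_u$. In one dimension, this sets the starred entry to minus the sum of the others. In general, apply the tensor product of these extension maps. No value at a row changes, so $w$ still accepts $f$.

The model is now pure for $n\mathbf 1_\Omega$, which accepts it by Step 3. By (P), it is accepted by $w+n\mathbf 1_\Omega$. For large $n$, Step 3 shows that it is pure for this dataset too. Subtracting the equations (1) for $n\mathbf 1_\Omega$ from those for $w+n\mathbf 1_\Omega$ shows that $f$ is pure for $w$. Again one inclusion suffices. ∎

### A.3 Proof of Corollary 1.1 and Independence of the Axioms

First suppose that $p$ and the tables of $F$ are constant on the cells of a regular grid of mesh $1/m$, and that $p$ is rational-valued. Place the mass of each cell at its lower corner. Then $p$ is the average of the translates of this dataset by $t\in[0,1/m)^d$.

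Purify $F$ on the corners and extend the tables as step functions. The result is pure for every translate and for $p$. By Theorem 1 and pooling, $p$ accepts it.

A general pair $(F,p)$ is an $L^2$ limit of such pairs, with the densities inside fixed positive bounds. By continuity, the identities $\int f_u\,g\,p=0$ pass to the limit for every $i\in u$ and every bounded function $g$ of $x_{u\setminus i}$. These are the hierarchical orthogonality conditions. For densities bounded above and away from zero, they determine the components uniquely [3, 4]. ∎

The last four rules in Section 4.2 satisfy their four axioms directly from their definitions and Lemma 1.

For the first rule, an accepted representation is constructed as in Section 3.1. At each stage, subtract the $g\in V_{<u}$ that minimizes $\mathbb E(f_u-g)^4$. For uniqueness, suppose accepted models $f,f'$ make the same predictions at the rows, and let $u$ be maximal where they differ. By (4), $f_u-f_u'\in V_{<u}$, so

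$$\mathbb E\big[(f_u^3-f_u'^3)(f_u-f_u')\big]=0.$$

This forces $f_u=f_u'$ at the rows, a contradiction. Axioms (M), (D), (P) and (U) now follow as they do for purification.

### A.4 Proof of Theorem 2

Choose $N\ge4^{k+1}$ so that $m(x)=N(1-h(x))/2$ is an even integer at every row. Then $N/4\le m(x)\le3N/4$. Let

$$G=\Big\{g\in\{\pm1\}^N:\prod_jg_j=1\Big\},\qquad A_x=\{g\in G:\ g\text{ has exactly }m(x)\text{ minus signs}\}.$$

The set $G$ is a group under coordinatewise multiplication.

**Lemma 2.** *Any $k$ or fewer distinct characters of $G$ are linearly independent on $A_x$.*

*Proof.* Write the characters as $g\mapsto\prod_{j\in B_a}g_j$. Partition $[N]$ into at most $2^k$ classes according to membership in the sets $B_a$. The largest class has at least $2^k$ elements. Pair one index from every other class with its own index in the largest class.

There are fewer than $2^k$ pairs, so some $g\in A_x$ has opposite signs on every pair. Flipping both signs of a pair then preserves the number of minus signs. Hence $A_x$ contains a coset of the subgroup generated by these flips.

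For $a\ne b$, the set $B_a\triangle B_b$ is a union of classes and is neither empty nor $[N]$. It therefore contains exactly one index of some pair. So the characters remain distinct on the subgroup, and they are linearly independent on its cosets. ∎

**Construction.** Given $X=x$, draw $\Gamma$ uniformly from $A_x$. Then draw $Z_1,\dots,Z_k\in G$ uniformly subject to $Z_1\cdots Z_k=\Gamma$. Put $\tilde X_i=(X_i,Z_i)$, encoding its possible values as distinct reals. All probabilities are rational, so $\tilde X$ is a random row of a dataset $\tilde w$. Define

$$\pi(\tilde X)=X,\qquad\pi^j(\tilde X)=(Z_{1j},\dots,Z_{kj}).$$

Since $\chi(\pi^j(\tilde X))=\Gamma_j$ and $\sum_j\Gamma_j=Nh(X)$, identity (3) holds.

**Losslessness.** For each proper subset $v\subsetneq[k]$, the vector $Z_v$ is uniform on $G^v$ and independent of $(X,\Gamma)$. So $\pi$ is lossless.

We have $\mathbb E[\Gamma_j\mid X]=h(X)$. Purity of $h$ then gives

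$$\mathbb E[Z_{ij}\mid\tilde X_{-i}]=\mathbb E[h(X)\mid X_{-i}]\prod_{l\ne i}Z_{lj}=0.$$

By the tower property, every nonempty product of the bits $(Z_{ij})_{i\notin v}$ has conditional mean zero given $\tilde X_v$. These bits are therefore independent fair coins given $\tilde X_v$. So $\pi^j$ is a lossless binning onto the uniform cube.

**Identifiability.** The top space $H_{[k]}$ of $\tilde w$ is orthogonal to all the others. It suffices to consider

$$L=\sum_{v\subsetneq[k]}\tilde h_v,$$

where each $\tilde h_v$ is pure for $\tilde w$, and to show that $L=0$ forces every $\tilde h_v=0$.

Expand in the characters $\alpha=(\alpha_1,\dots,\alpha_k)$ of $G^k$. With $\tau(\alpha)=\{i:\alpha_i\ne1\}$, write

$$\tilde h_v=\sum_{\alpha:\,\tau(\alpha)\subseteq v}h_{v,\alpha}(X_v)\,\alpha(Z),\qquad L_\alpha=\sum_{v:\ \tau(\alpha)\subseteq v\subsetneq[k]}h_{v,\alpha}.$$

From here on, the spaces $V_v$ refer to $w$. For $i\in v\setminus\tau(\alpha)$, test the purity of $\tilde h_v$ against functions $b(X_{v\setminus i})\alpha(Z)$. This gives

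$$h_{v,\alpha}\perp V_{v\setminus i}\qquad\text{for all }i\in v\setminus\tau(\alpha).\tag{5}$$

We claim that, on families satisfying (5),

$$\text{the map }(h_{v,\alpha})_v\mapsto L_\alpha\text{ is injective.}\tag{6}$$

Suppose $L_\alpha=0$, and let $v$ be maximal with $h_{v,\alpha}\ne0$. This function lies in $V_v$ and equals minus the sum of the other nonzero terms. Since $w$ is identifiable, each of its nonzero pure components is indexed by a subset of $v\cap v'$, for some $v'$ with $v'\supseteq\tau(\alpha)$ and $v'\not\supseteq v$. Such a subset omits some $i\in v\setminus\tau(\alpha)$. By (5), $h_{v,\alpha}$ is orthogonal to all its own components, so it is zero. This proves (6).

For a character $\beta$ of $G$, write $\beta\alpha=(\beta\alpha_1,\dots,\beta\alpha_k)$. Then $(\beta\alpha)(Z)=\beta(\Gamma)\alpha(Z)$. Characters in different orbits of this action are distinct on the subgroup $\{z:z_1\cdots z_k=1\}$, so they are conditionally orthogonal given $(X,\Gamma)$. Summing over one representative $\alpha$ of each orbit gives

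$$\|L\|^2=\sum_{[\alpha]}\mathbb E\Big(\sum_\beta L_{\beta\alpha}(X)\,\beta(\Gamma)\Big)^2.\tag{7}$$

The function $L_{\beta\alpha}$ can be nonzero only if $\tau(\beta\alpha)\ne[k]$, that is, only if $\beta\in\{\alpha_1,\dots,\alpha_k\}$. So each inner sum has at most $k$ nonzero terms.

If $L=0$, each inner sum vanishes on $A_x$ for every row $x$. Lemma 2 then gives $L_\alpha=0$ for every $\alpha$, and (6) gives $\tilde h_v=0$ for every $v$. ∎

### A.5 Proof of Theorem 3

Overwriting column $i$ with zeros makes $H_u$ zero for $u\ni i$ and leaves the other spaces unchanged. In particular, it preserves identifiability. The stated methods therefore satisfy (L′), (M′) and (D′), by Section 3.1.

If $\pi$ is lossless and $h\in H_u$, then for $i\in u$,

$$\mathbb E[h(X)\mid\tilde X_{u\setminus i}]=\mathbb E[h(X)\mid X_{u\setminus i}]=0.$$

So pure representations pull back to pure representations, which gives (B).

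Conversely, let $\phi$ satisfy the axioms. By (M′), a constant predictor is assigned entirely to $\phi_0$. Fix a nonempty $u\in\mathcal U$. Consider $\chi=\prod_{i\in u}x_i$ on the uniform cube $\{\pm1\}^u$, with all other features zero.

Sign changes are lossless binnings. By (B) and (L′), each $\phi_i(\chi)$ is odd in every feature of $u$, and so equals $\lambda_{u,i}\chi$ for a constant $\lambda_{u,i}$. By (M′), this constant is zero for $i\notin u$. Since $\phi_0$ is constant and $\chi$ is not, we get $\phi_0(\chi)=0$ and $\sum_{i\in u}\lambda_{u,i}=1$.

Now let $w$ be any identifiable dataset, and let $h\in H_u$ be rational-valued with $|h|\le1/2$. By (M′), we may overwrite the features outside $u$ with zeros. Apply Theorem 2 to the features in $u$. By (B), (D′) and (L′),

$$\phi_i(h,w)\circ\pi=\phi_i(h\circ\pi,\tilde w)=\frac1N\sum_j\phi_i(\chi\circ\pi^j,\tilde w)=\frac{\lambda_{u,i}}N\sum_j\chi\circ\pi^j=\lambda_{u,i}\,h\circ\pi.$$

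Such functions $h$ span $H_u$, so (L′) and (D′) give the stated formula for every predictor.

Symmetry on the uniform cube forces $\lambda_{u,i}=1/|u|$. This choice is symmetric, because purity is preserved when features are exchanged. ∎

### A.6 Proof of Theorem 4

A coordinatewise retraction of $\mathbb R^d$ onto a full grid is lossless. By (B), $\phi$ therefore depends only on predictions on the grid. As in Section A.5, it gives $\chi/|u|$ to each feature of $u$ on the uniform cube.

By (L′) and (M′), the disagreement with $\phi^{\mathrm{pure}}$ occurs at some full-grid $w$, some rational-valued $h\in H_u$, and some $i\in u$. We may take the features outside $u$ to be zero. Identify $u$ with $[k]$, and rescale $h$ by a rational factor so that $|h|\le1/(2k)$. Put

$$\delta=\|\phi_i(h,w)-h/k\|>0.$$

For any $N\ge1$, repeat the construction of Section A.4 with two changes. Take $G=\{\pm1\}^N$, and let $\Gamma_1,\dots,\Gamma_N$ be conditionally independent given $X$, each with mean $h(X)$. The resulting dataset $w_N$ is a full grid. The proofs of losslessness and of (5)–(7) are unchanged.

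**Lower bound.** The predictor

$$\Delta_N=h\circ\pi-\frac1N\sum_j\chi\circ\pi^j$$

satisfies $0<\|\Delta_N\|^2=\mathbb E[1-h(X)^2]/N\le1/N$. By (L′) and (B),

$$\phi_i(\Delta_N,w_N)=\big(\phi_i(h,w)-h/k\big)\circ\pi+\Delta_N/k.$$

This has norm at least $\delta-\|\Delta_N\|$. Dividing by $\|\Delta_N\|$ gives $\|\phi_i\|_{w_N}\ge\delta\sqrt N-1$.

**Upper bound.** Write the pure representation of any predictor on $w_N$ as $F=\tilde h_{[k]}+L$, with $L$ as in Section A.4. The two terms are orthogonal, so both have norm at most $\|F\|$.

For distinct characters $\beta,\beta'$ of $G$, conditional independence gives

$$\big|\mathbb E[\beta(\Gamma)\beta'(\Gamma)\mid X]\big|\le|h(X)|\le\frac1{2k}.$$

The conditional Gram matrix of at most $k$ distinct characters thus has least eigenvalue at least $1/2$. By (7),

$$\sum_\alpha\|L_\alpha\|^2\le2\|L\|^2.$$

The finite-dimensional map in (6) depends only on $w$ and the set $\tau(\alpha)$. There are finitely many such maps, and each is injective. Hence a constant $K$, independent of $N$, satisfies $\sum_v\|h_{v,\alpha}\|^2\le K\|L_\alpha\|^2$ for every $\alpha$. It follows that

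$$\sum_{v\subsetneq[k]}\|\tilde h_v\|^2=\sum_{v,\alpha}\|h_{v,\alpha}\|^2\le2K\|F\|^2.$$

Each $\phi^{\mathrm{pure}}_j$ is a combination of at most $2^k$ pure components with coefficients at most one. Its sensitivity is therefore bounded uniformly in $N$. ∎
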